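# The Price of Unpredictable Topology Switching in Second-Order Multi-Agent Systems with Uncertain Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—Topology switching has been proposed to expose zero-dynamics attacks, but a periodic schedule can be learned. This paper determines, up to constant factors, how unpredictable a schedule can be without destabilizing a lightly damped second-order network. We consider a finite library of connected undirected topologies with fixed slot lengths, and time-dependent schedules that must work for all coupling gains in an interval. We first prove that, without damping, the gain-averaged logarithmic growth under *any* finite schedule, plus one, is comparable to the least number of neutrally stable periodic pieces into which the schedule can be cut. We then add an arbitrary causal linear controller of small $L^2$ norm $\varepsilon$. The consequences are threefold: (i) every stable schedule repeats with one fixed period outside a fraction $O(\varepsilon)$ of its slots; (ii) the largest entropy rate compatible with stability is $\Theta(\varepsilon\log(1/\varepsilon))$; (iii) under static damping, an attacker who knows the model and controls more agents than are monitored stays perfectly stealthy for order $1/\varepsilon$ slots from most starting times. The constants depend on the library and the interval.

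**Index Terms**—Multi-agent system, topology switching, zero-dynamics attack, moving target defense, entropy rate.

## I. Introduction

In a two-part paper [1], [2], Mao, Akyol and Zhang proposed to defend a second-order multi-agent system by switching its communication topology. Their protocol uses only relative positions and is meant to work for any magnitude of the coupling weights. They also identified the main risk: the changes that expose an attacker may destabilize the network.

The threat is the zero-dynamics attack, which moves the state while leaving the monitored outputs unchanged [3]. Teixeira et al. [4] showed that modifying the system can reveal it. The defenses in [2], [5] modify the system periodically, and an attacker who records the past can learn such a schedule [5, Remark 9]. Moving target defenses therefore use secret random schedules [6]. The tradeoff between switching, convergence speed and the duration of undetected attacks was left open in [2]. It leads to the question: *how unpredictable can a schedule be if the network must remain stable?*

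Average dwell time [7] gives a sufficient condition: with damping $\varepsilon$, a switching rate of order $\varepsilon$ is safe. This is far from necessary, since some schedules switch in every slot and stay bounded with no damping. One might hope for a large family of such schedules, from which the defender could choose in secret. We show that, when the gain is uncertain, they all end in one of finitely many periodic patterns.

The closest earlier results come from spectral theory, where the gain plays the role of the spectral parameter (Table I). They concern zero growth and give no rate. To our knowledge, the linear law proved here is new even for scalar equations.

**Table I. Conditions that force a sequence to be predictable**

| Reference | Setting | Hypothesis | Conclusion |
|---|---|---|---|
| Kotani [8] | scalar, ergodic, finitely valued | zero exponent on a set of positive measure | periodic |
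| Kotani–Simon [9] | matrix, ergodic | all exponents zero on such a set | deterministic |
| Remling [10] | scalar, individual, finitely valued | absolutely continuous spectrum | eventually periodic |
| Krüger [11] | scalar, individual | zero exponent | averaged form of Remling's theory |
| This paper | matrix, individual, finitely valued | arbitrary growth, small linear feedback | linear bound on departures from periodicity |

The contributions are as follows.

- We characterize, up to constants, the gain-averaged growth of the undamped network under every finite schedule (Theorem 1).
- For stability on an interval of gains under a linear controller of small size $\varepsilon$, we find the optimal orders of the prediction error rate and the entropy rate. For uniform damping, we also find the loss in convergence speed, up to constants and a term $\varepsilon^2$ (Theorems 2 and 3).
- When misbehaving agents outnumber monitored ones and the damping is static, we give one attack that works against all stable schedules (Theorem 4).
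- For gain tolerance $\delta$, the constant in the error rate is at most $e^{C/\delta}$. For commensurate libraries as in [2], with full-period slots, it is at least $e^{c/\sqrt\delta}$ (Theorem 5).

Sections II and III give the preliminaries and the model. Section IV treats the undamped network, Section V adds feedback and attacks, and Section VI studies the tolerance. Section VII concludes.

## II. Preliminaries

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, $\mathbf I$ the identity matrix, and $\overline X$ the entrywise conjugate of $X$. The open upper half-plane is $\mathbb C_+$, and $\log^+=\max(\log,0)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the library and the set of gains.

A *word* is a finite sequence $w=w_0\cdots w_{N-1}$, of length $|w|=N$. Its *factors* are the words $w_{[j,k)}=w_j\cdots w_{k-1}$. A nonempty word is *primitive* if it is not a power of a shorter word.

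### B. Bounded Analytic Functions

For $y>0$, let $d\mu=y\,d\omega/(\pi(\omega^2+y^2))$, a probability measure on $\mathbb R$. We use three standard facts [12].

**(F1)** A bounded holomorphic matrix function $f$ on $\mathbb C_+$ is the Poisson integral of its boundary values. In particular $f(\mathrm iy)=\int f\,d\mu$. Moreover, $\log\|f(\mathrm iy)\|\le\int\log\|f\|\,d\mu$. Hence, if $\|f\|\le M$ with $M\ge1$, then for every measurable $\mathbb I\subset\mathbb R$,
$$\int_{\mathbb I}\log\|f\|\,d\mu\ge\log\|f(\mathrm iy)\|-\log M.\tag{1}$$

**(F2)** For each bounded real measurable $\lambda$, there is a bounded holomorphic $F$ on $\mathbb C_+$ with $|F|=e^\lambda$ a.e. on $\mathbb R$ and $F(\mathrm iy)=\exp\int\lambda\,d\mu$.

**(F3)** A nonnegative harmonic function on $\mathbb C_+$ that is continuous up to $\mathbb R$ dominates the Poisson integral of its boundary values.

## III. Problem Formulation

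### A. System in the Absence of Attacks

A *library* consists of pairwise distinct Laplacians $\mathcal L_r$ of connected undirected weighted graphs on $n\ge2$ agents, together with slot lengths $\tau_r>0$. Here $r\in\mathfrak S=\{1,\dots,s\}$ and $s\ge2$.

A *schedule* is a sequence $w_0w_1\cdots$ in $\mathfrak S$. It defines $t_0=0$, $t_{k+1}=t_k+\tau_{w_k}$, and $\sigma(t)=w_k$ on the slot $[t_k,t_{k+1})$. Letters may repeat, so equal slot lengths cover all switching signals driven by a clock.

The protocol of [1], [2], with gain $\omega>0$, is
$$\ddot x=-\omega^2\mathcal L_{\sigma(t)}x.$$
An error in $\omega$ is a common error in the coupling weights or, equivalently, an error in the clock rate.

Let $d=n-1$, and let the columns of $Q\in\mathbb R^{n\times d}$ be an orthonormal basis of $\mathbf 1_n^\perp$. The matrices $K_r=Q^\top\mathcal L_rQ$ are distinct and positive definite. With the disagreement $\xi=Q^\top x$, $\chi=\dot\xi/\omega$ and $z=(\xi,\chi)$, we have
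$$\dot z=\omega A_{\sigma(t)}z,\qquad A_r=\begin{bmatrix}0&\mathbf I\\-K_r&0\end{bmatrix}.\tag{2}$$
Let $T_w(\omega)$ be the transition matrix of (2) along a word $w$. Thus $T_{uv}=T_vT_u$.

*Remark 1:* Since $\operatorname{tr}A_r=0$, we have $\det T_w=1$ and $\|T_w\|\ge1$. No time-dependent schedule therefore gives asymptotic consensus in (2) from all initial conditions. In particular, [2, Lemma 1] cannot hold as stated, and we do not use it. Consensus requires additional feedback.

*Definition 1:* A *controller of size* $\varepsilon\in[0,1]$ is a linear map $\mathcal D$ from $\mathbb R^{2d}$-valued signals to $\mathbb R^d$-valued signals such that $\int_0^t\|\mathcal Df\|^2\le\varepsilon^2\int_0^t\|f\|^2$ for all $t$ and all locally square-integrable $f$. The closed loop is
$$\ddot\xi=-\omega^2K_{\sigma(t)}\xi-\mathcal D(\xi,\dot\xi),\tag{3}$$
and $T^{\mathcal D}(t;\omega)$ is the matrix that maps $z(0)$ to $z(t)$.

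The controller may be centralized, time-varying, dynamic or delayed, and it may depend on the entire schedule. *Uniform damping* is $\mathcal D(\xi,\dot\xi)=\varepsilon\dot\xi$.

*Assumption 1:* The defender uses the same schedule and controller for all gains in a set $\mathbb I\subset(0,\infty)$.

*Definition 2:* The closed loop has *convergence rate* $\alpha$ on $\mathbb I$ if $\limsup_{t\to\infty}t^{-1}\log\|T^{\mathcal D}(t;\omega)\|\le-\alpha$ for every $\omega\in\mathbb I$. It is *stable* on $\mathbb I$ if this holds with $\alpha=0$.

Stability in this sense only excludes exponential growth, so it is implied by consensus.

### B. System in the Presence of Attacks

Let $\mathbb K$ be the set of misbehaving agents and $\mathbb M\neq\emptyset$ the set of monitored agents. For attacks we consider static damping:
$$\ddot x=-\omega^2\mathcal L_{\sigma(t)}x-D_{\sigma(t)}\dot x+g(t),\qquad g_i\equiv0\ \text{ for } i\notin\mathbb K.\tag{4}$$
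Here $\|D_r\|\le\varepsilon$ and $D_r\mathbf 1_n\in\operatorname{span}\{\mathbf 1_n\}$, so for $g=0$ the disagreement obeys (3). Let $\breve x$ be the difference between the attacked and the nominal trajectory. The attack is *stealthy* as long as $\breve x_j\equiv0$ for all $j\in\mathbb M$.

*Assumption 2:* The attacker knows the model (4), including $\omega$. At the attack-starting slot $\rho$, it knows $w_k$ only for $k<\rho-\Delta$, where $\Delta\ge0$ is its lag.

### C. Measures of Unpredictability

For a word $w$ and $p\ge1$, the number of *surprises* is
$$E_p(w)=\#\{k:\ p\le k<|w|,\ w_k\ne w_{k-p}\}.$$
For a random schedule, the *unpredictability* and the *entropy rate* are
$$q=\limsup_{N\to\infty}\frac1N\sum_{k<N}\min_{f_k}\Pr\big[w_k\ne f_k(w_{[0,k)})\big],\qquad h=\limsup_{N\to\infty}\frac{H(w_{[0,N)})}N,$$
where $H$ is the Shannon entropy. Let $q^*(\varepsilon)$ and $h^*(\varepsilon)$ be their suprema over all random schedules that are almost surely stable on $\mathbb I$ under some controller of size $\varepsilon$. No stationarity is assumed.

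## IV. Growth Under an Arbitrary Schedule

This section answers the question: *which feature of a schedule destabilizes the undamped network?* Throughout it, $\mathbb I\subset(0,\infty)$ is a bounded measurable set of positive measure, and
$$\Gamma(w)=\frac1{|\mathbb I|}\int_{\mathbb I}\log\|T_w(\omega)\|\,d\omega.$$

*Definition 3:* A nonempty word $u$ is *neutral* if $T_u(\omega)$ has spectral radius one for a.e. $\omega\in\mathbb I$. A *neutral piece* is a factor of a power of a neutral word. We write $P(w)$ for the least number of neutral pieces whose concatenation is $w$.

Every letter is neutral, so $P(w)\le|w|$.

**Theorem 1:** There are only finitely many primitive neutral words, and every nonempty word $w$ satisfies
$$c\,P(w)\le1+\Gamma(w)\le C\,P(w).\tag{5}$$
If $p$ is the least common multiple of the lengths of the primitive neutral words, then
$$E_p(w)\le C\,(1+\Gamma(w)).\tag{6}$$

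*Remark 2:* The number $P(w)$ can be far smaller than the number of switches. Take $d=1$, $K_1=1$, $K_2=4$, $\tau_1=\pi/2$ and $\tau_2=\pi/4$. Then $\operatorname{tr}T_{12}=2-\frac92\sin^2(\pi\omega/2)$, so the word $12$ is neutral for $\mathbb I=[0.4,0.6]$. The schedule $1212\cdots$ switches in every slot and has $P=1$.

### A. Reflection Matrices

We allow complex $\omega$ and $z$, and use the unitary coordinates $z_\pm=(\xi\pm\mathrm i\chi)/\sqrt2$. Define
$$[z]=\|z_+\|^2-\|z_-\|^2=-2\operatorname{Im}(\xi^*\chi),\qquad\kappa=\min\{1,\min_r\lambda_{\min}(K_r)\}.$$
For $\operatorname{Im}\omega\ge0$, solutions of (2) satisfy
$$\frac{d}{dt}[z]=2\operatorname{Im}\omega\,\big(\xi^*K_\sigma\xi+\|\chi\|^2\big)\ge2\kappa\operatorname{Im}\omega\,\|z\|^2.\tag{7}$$

Let $T^{ij}$ denote the blocks of $T$ in the coordinates $(z_+,z_-)$. By (7),
$$\|T_w^{11}f\|^2-\|T_w^{21}f\|^2\ge\|f\|^2\qquad(f\in\mathbb C^d).\tag{8}$$
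Hence all singular values of $T^{11}_w$ are at least one, and we can define
$$R_w=T_w^{21}(T_w^{11})^{-1},\qquad S_w=-(T_w^{11})^{-1}T_w^{12}.$$
Both are holomorphic on the closed upper half-plane. By (8), $\|R_w\|\le1$. The solution starting at $(S_wf,f)$ ends with $z_+=0$, so (7) gives $[z]\le0$ along it. Thus $\|S_w\|\le1$ as well.

The next lemma shows that $S_w$ reveals the first letter of $w$, while $R_w$ forgets the distant past. Put
$$Z_r=(\mathbf I-K_r^{1/2})(\mathbf I+K_r^{1/2})^{-1}.$$
These matrices are distinct and have norm less than one.

**Lemma 1:**

i) Let $y>0$ and $\|W\|\le1$. If $[T_r(\mathrm iy)(Wf,f)]\le0$ for all $f$, then $\|W-Z_r\|\le Ce^{-cy}$, with constants depending only on the library. In particular, this holds for $W=S_w(\mathrm iy)$ when $w_0=r$.

ii) If $w$ and $w'$ end with the same $\ell$ letters and $\omega\in\mathbb C_+$, then $\|R_w(\omega)-R_{w'}(\omega)\|^2\le C/(\ell\operatorname{Im}\omega)$.

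*Proof:* See Appendix A. ∎

Set $\gamma=\frac1{16}\min_{r\ne r'}\|Z_r-Z_{r'}\|$ and $\varrho=(1+\max_r\|Z_r\|)/2$. Fix $y$ so large that the bound in Lemma 1 i) is at most $\min(\gamma,1-\varrho)$. This fixes $\mu$, independently of $\mathbb I$, and gives $\|S_w(\mathrm iy)\|\le\varrho<1$ for all $w$.

For real $\omega$, the matrix $T_w$ belongs to the group $\mathcal G$ of real symplectic matrices, that is, real matrices preserving $[\,\cdot\,]$. Every $T\in\mathcal G$ satisfies (8), $T^{21}=\overline{T^{12}}$, $T^{22}=\overline{T^{11}}$ and $\|T^{-1}\|=\|T\|$. It follows that
$$\log\|T\|-\log2\le\log|\det T^{11}|\le d\log\|T\|.\tag{9}$$
Define the *cost*
$$\Phi(w)=\int_{\mathbb I}\log|\det T_w^{11}|\,d\mu\ge0.$$
By (9), $1+\Phi$ and $1+\Gamma$ agree up to constant factors.

**Lemma 2:** With $C_0=d\log(2/(1-\varrho))$, all words satisfy $\Phi(uv)\ge\Phi(u)+\Phi(v)-C_0$.

*Proof:* Block multiplication gives $T^{11}_{uv}=T_v^{11}(\mathbf I-S_vR_u)T_u^{11}$. The function $\det(\mathbf I-S_vR_u)$ is bounded by $2^d$ on $\mathbb C_+$, and its modulus at $\mathrm iy$ is at least $(1-\varrho)^d$. Apply (1). ∎

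### B. A Predictor with Finite Memory

Given $\mathcal O:\mathfrak S^\ell\to\mathfrak S$, a *mistake* in $w$ is an index $k$ with $\ell\le k<|w|$ and $w_k\ne\mathcal O(w_{[k-\ell,k)})$.

**Proposition 1:** There exist $\ell\ge1$ and $\mathcal O$ such that every word $w$ has at most $C(1+\Phi(w))$ mistakes.

This is a quantitative counterpart of Remling's oracle theorem [10]. Comparing the past and the future on the real axis goes back to Kotani and to Breimesser and Pearson [13]. Step 1 below uses the classical Carleman–Goluzin–Krylov recovery formula. Step 3 uses a finite form of the stability of Hilbert space in the sense of [14].

*Proof:* **Step 1 (the predictor).** By (F2), there is a bounded holomorphic $F$ with $|F|=\gamma$ off $\mathbb I$, $|F|=\gamma^{1-1/\mu(\mathbb I)}$ on $\mathbb I$, and $F(\mathrm iy)=1$. Define $\Lambda X=\int_{\mathbb I}FX\,d\mu$. Applying (F1) to $FS_w$ gives $\|\Lambda S_w-S_w(\mathrm iy)\|\le\gamma$. Hence, for nonempty $w$,
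$$\|\Lambda S_w-Z_{w_0}\|\le2\gamma.\tag{10}$$

Next, there is an $\ell$ such that
$$\|\Lambda\overline{R_w}-\Lambda\overline{R_{w'}}\|\le\gamma\quad\text{whenever $w,w'$ end with the same $\ell$ letters.}\tag{11}$$
Otherwise, take a violating pair for each $\ell$. The differences $R_w-R_{w'}$ are bounded by $2$ and tend to zero at each point of $\mathbb C_+$, by Lemma 1 ii). Every weak-* limit point of their boundary values in $L^\infty(\mathbb R)$ has zero Poisson integral, and so is zero. The left side of (11) then tends to zero, a contradiction.

For $v\in\mathfrak S^\ell$, let $\mathcal O(v)$ be a letter $r$ that minimizes $\|\Lambda\overline{R_v}-Z_r\|$.

**Step 2 (a mistake separates the past from the future).** For $T\in\mathcal G$, put $\mathcal S(T)=-(T^{11})^{-1}T^{12}$. This is a contraction that depends continuously on $T$, and its graph $\{(\mathcal S(T)f,f)\}$ is $T^{-1}\{z_+=0\}$. Therefore
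$$\mathcal S(T^{-1})=T^{12}(T^{22})^{-1}=\overline{T^{21}(T^{11})^{-1}}.$$
Write $U_j=T_{w_{[0,j)}}$. For real $\omega$ we obtain
$$\mathcal S(U_jU_k^{-1})=\begin{cases}S_{w_{[k,j)}},&j>k,\\[2pt]\overline{R_{w_{[j,k)}}},&j<k.\end{cases}$$

Let $k$ be a mistake and $v=w_{[k-\ell,k)}$. By the choice of $\mathcal O(v)$, we have $\|Z_{w_k}-\Lambda\overline{R_v}\|\ge8\gamma$. Choose a real-linear functional $\psi_k$ of norm one with $\psi_k(Z_{w_k}-\Lambda\overline{R_v})\ge8\gamma$, and set $\Psi(k,j)=\psi_k\big(\Lambda\,\mathcal S(U_jU_k^{-1})\big)$. By (10) and (11),
$$\Psi(k,j)-\Psi(k,j')\ge5\gamma\qquad\text{for } j'\le k-\ell\text{ and } j>k.\tag{12}$$

**Step 3 (bounded growth allows boundedly many mistakes).** Suppose that $\int_{\mathbb I}\log\|U_j\|\,d\mu\le B$ for all $j<|w|$. We bound the number of mistakes in terms of $B$.

Choose $M$ with $2B\|F\|_\infty/\log M\le\gamma$. By Markov's inequality, each set $\{\omega\in\mathbb I:\|U_j\|>M\}$ has $\mu$-measure at most $B/\log M$.

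The set $\mathcal G_M=\{T\in\mathcal G:\|T\|\le M\}$ is compact. Partition it into Borel cells $\mathcal E_1,\dots,\mathcal E_m$, with representatives $V_i$, so small that
$$\|\mathcal S(T'T^{-1})-\mathcal S(V_iT^{-1})\|\le\gamma/\|F\|_\infty\qquad(T'\in\mathcal E_i,\ T\in\mathcal G_M).$$
In the Hilbert space $L^2(\mathbb I,\mu;\mathbb R^m)$, define
$$\mathbf b_j=\big(\mathbb 1[U_j\in\mathcal E_i]\big)_{i\le m},\qquad\mathbf a_k=\mathbb 1[U_k\in\mathcal G_M]\,\big(\psi_k(F\,\mathcal S(V_iU_k^{-1}))\big)_{i\le m}.$$
Then $\|\mathbf b_j\|\le1$ and $\|\mathbf a_k\|\le\|F\|_\infty\sqrt m$.

We have $|\Psi(k,j)-\langle\mathbf a_k,\mathbf b_j\rangle|\le2\gamma$. Indeed, the set where both $U_j$ and $U_k$ lie in $\mathcal G_M$ contributes at most $\gamma$, and so does its complement. By (12),
$$\langle\mathbf a_k,\mathbf b_j-\mathbf b_{j'}\rangle\ge\gamma\qquad\text{for } j'\le k-\ell\text{ and } k<j<|w|.\tag{13}$$

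Suppose there are at least $\ell\,2^{J+1}$ mistakes. Select mistakes $k_1<\dots<k_{2^{J+1}-1}$ that are at least $\ell$ apart. Place $\mathbf b_{k_1},\mathbf b_{k_3},\dots$ in order at the leaves of a complete binary tree of depth $J$, and label each vertex with the mean of the leaves below it.

The leaves below two siblings are separated by an even-numbered selected mistake. Averaging (13) shows that the two labels are at distance at least $\gamma/(\|F\|_\infty\sqrt m)$. By the parallelogram law, the mean squared norm of the labels increases by at least $\gamma^2/(4m\|F\|_\infty^2)$ from each level to the next. At the leaves it is at most one. Hence $J\le4m\|F\|_\infty^2/\gamma^2$, a bound independent of $w$.

**Step 4 (arbitrary words).** Repeatedly remove from $w$ the shortest prefix whose cost exceeds $2C_0$. Call these prefixes and the final remainder *blocks*. By Lemma 2,
$$\text{number of blocks}\le1+\Phi(w)/C_0.\tag{14}$$
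Every proper prefix of a block has cost at most $2C_0$. By (9), Step 3 applies to each block with $B=2C_0+\log2$. Beyond its first $\ell$ positions, a block has the same mistakes as $w$. The claim follows from (14). ∎

### C. Proof of Theorem 1

For a nonempty word $u$, let $\lambda_u\ge0$ be the $\mu$-integral over $\mathbb I$ of the logarithm of the spectral radius of $T_u$. Then $u$ is neutral if and only if $\lambda_u=0$. The quantity $j^{-1}\int_{\mathbb I}\log\|T_u^j\|\,d\mu$ is at least $\lambda_u$, and it tends to $\lambda_u$ by Gelfand's formula and dominated convergence.

**(Upper Bound)** Let $u$ be neutral. By (9), $\Phi(u^{jk})=o(k)$ as $k\to\infty$. By Lemma 2, $\Phi(u^{jk})\ge k(\Phi(u^j)-C_0)$. Hence $\Phi(u^j)\le C_0$ for every $j$. By Lemma 2 again, every neutral piece has cost at most $3C_0$. Submultiplicativity of the norm and (9) give $\Gamma(w)\le CP(w)$.

**(Finiteness)** Let $u$ be primitive and neutral. By Proposition 1, the number of mistakes in $u^j$ is bounded in $j$. Mistakes recur with period $|u|$, so there are none. Thus $uuu\cdots$ obeys the recursion $w_k=\mathcal O(w_{[k-\ell,k)})$. This recursion has $s^\ell$ states, so each of its orbits has preperiod and period at most $s^\ell$. Hence $|u|\le s^\ell$.

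**(Lower Bound)** Cut $w$ just before each mistake. This gives $J\le C(1+\Phi(w))$ segments, each of which obeys the recursion after its first $\ell$ letters. Each segment therefore has the form $v'v$, where $|v'|\le s^\ell$ and $v$ is a prefix of a power of some $u$ with $|u|\le s^\ell$.

If $u$ is neutral, then $v$ is a neutral piece. Otherwise $\lambda_u>0$, and (9) gives $\Phi(v)\ge c|v|-C$, uniformly over the finitely many possible $u$. By Lemma 2 and $\Phi\ge0$, the costs of the words $v$ of this second kind sum to at most $\Phi(w)+2JC_0$. Their total length is thus at most $C(\Phi(w)+J)$. Splitting these words and all the $v'$ into letters gives $P(w)\le C(1+\Phi(w))$. This proves (5).

Finally, each neutral piece has period $p$, so surprises occur only in its first $p$ positions. Hence $E_p(w)\le pP(w)$, which proves (6). ∎

**Corollary 1:** Consider (2) under any schedule.

i) If all solutions are bounded for a set of gains of positive measure, then the schedule is eventually periodic.

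ii) If $\limsup_N E_p(w_{[0,N)})/N>0$ for every $p$, then $\limsup_N N^{-1}\log\|T_{w_{[0,N)}}(\omega)\|>0$ for a.e. $\omega>0$.

*Proof:* For i), choose a bounded set $\mathbb I$ of positive measure on which the transition matrices are uniformly bounded, and apply (6). If ii) fails, choose a bounded $\mathbb I$ of positive measure on which the upper limit is zero. Dominated convergence gives $\Gamma(w_{[0,N)})=o(N)$, which contradicts (6). ∎

## V. The Price of Unpredictability

From now on, $\mathbb I\subset(0,\infty)$ is a compact interval of positive length, and $\mathbb I'$ is the concentric interval of half that length. We let $p$ be the period given by Theorem 1 for $\mathbb I'$.

### A. Stability Under Feedback

The next lemma addresses the question: *how much growth can a small controller remove?*

**Lemma 3:** For every schedule, every controller of size $\varepsilon$ and every $N$,
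$$\int_{\mathbb I'}\log|\det T^{11}_{w_{[0,N)}}|\,d\omega\le12d\int_{\mathbb I}\log^+\|T^{\mathcal D}(t_N;\omega)\|\,d\omega+C\varepsilon N.$$
Moreover, $\|T^{\mathcal D}(t;\omega)\|\le e^{Ct}$ on $\mathbb I$. The constant $C$ is uniform over intervals contained in a fixed compact subset of $(0,\infty)$.

*Proof:* See Appendix B. ∎

**Theorem 2:** For every schedule, every controller of size $\varepsilon$ and every $N$,
$$E_p(w_{[0,N)})\le C\Big(1+\varepsilon N+\int_{\mathbb I}\log^+\|T^{\mathcal D}(t_N;\omega)\|\,d\omega\Big).\tag{15}$$
In particular, if the closed loop is stable on $\mathbb I$, then
$$\limsup_{N\to\infty}E_p(w_{[0,N)})/N\le C\varepsilon.\tag{16}$$

*Proof:* Combine (6) for $\mathbb I'$ with (9) and Lemma 3. Under stability, the integral in (15) is $o(N)$ by dominated convergence. ∎

*Remark 3:* The period $p$ does not depend on the schedule, the controller or $\varepsilon$. Since (16) holds for each individual schedule, it also applies to the output of a cryptographic generator.

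**Theorem 3:** There is $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.

i) We have
$$c\,\varepsilon\le q^*(\varepsilon)\le C\varepsilon,\qquad c\,\varepsilon\log\frac1\varepsilon\le h^*(\varepsilon)\le C\varepsilon\log\frac1\varepsilon.$$
The lower bounds are attained under uniform damping, with exponential consensus almost surely.

ii) Under uniform damping, if a random schedule of unpredictability $q$ almost surely has convergence rate $\alpha$ on $\mathbb I$, then
$$\alpha\le\varepsilon/2+\varepsilon^2-c\,q.$$
Conversely, for each $q\in[0,1/2]$, some random schedule of unpredictability $q$ almost surely has convergence rate $\varepsilon/2-Cq$ on $\mathbb I$.

*Proof of ii):* Under uniform damping, $\hat\xi=e^{\varepsilon t/2}\xi$ satisfies
$$\ddot{\hat\xi}=-\omega^2K_\sigma\hat\xi+\tfrac{\varepsilon^2}4\hat\xi.\tag{17}$$
This is a closed loop with a controller of size $\varepsilon^2/4$. Its growth rate is at most $\varepsilon/2-\alpha$, and this number is nonnegative because (17) preserves volume. By (15) and the reverse Fatou lemma, almost surely
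$$\limsup_N E_p(w_{[0,N)})/N\le C(\varepsilon/2-\alpha+\varepsilon^2).$$
Since $E_p/N\le1$, the upper limit of the expectations obeys the same bound. The predictor $f_k=w_{k-p}$ then gives $q\le C(\varepsilon/2-\alpha+\varepsilon^2)$.

Conversely, use topologies 1 and 2, and switch independently with probability $q$ after each slot. This schedule has unpredictability $q$ and entropy rate $H_2(q)$, where $H_2$ is the binary entropy. For small $\varepsilon$, the energies
$$\|\dot{\hat\xi}\|^2+\hat\xi^\top\big(\omega^2K_r-\tfrac{\varepsilon^2}{4}\mathbf I\big)\hat\xi$$
are positive definite and comparable, uniformly in $r$ and $\omega\in\mathbb I$. The active energy is constant between switches and grows by a bounded factor at each switch. Almost surely, $N$ slots contain $qN+o(N)$ switches. Hence (17) grows at rate at most $Cq$. This is the average dwell-time argument of [7].

*Proof of i):* For the lower bounds, take $q=c\varepsilon$ in the construction above, so that the convergence rate is at least $\varepsilon/4$.

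For the upper bounds, let $e_k=\Pr[w_k\ne w_{k-p}]$ for $k\ge p$. By (16) and the reverse Fatou lemma, $\limsup_N N^{-1}\sum_{p\le k<N}e_k\le C\varepsilon$. Thus $q\le C\varepsilon$. Fano's inequality gives $H(w_k\mid w_{[0,k)})\le H_2(e_k)+e_k\log s$. The chain rule and the concavity of $H_2$ yield $h\le H_2(C\varepsilon)+C\varepsilon\log s$. ∎

### B. Attack Algorithm

Suppose that $|\mathbb K|>|\mathbb M|$, as in the simulations of [2]. Then no fixed topology is left invertible, which is known to permit stealthy attacks [3]. We need such an attack that fits inside one slot.

Stack the rows $i\notin\mathbb K$ of $\lambda^2\mathbf I+\lambda D_r+\omega^2\mathcal L_r$ and the rows $j\in\mathbb M$ of $\mathbf I$. This polynomial matrix has fewer than $n$ rows, so it annihilates a nonzero real polynomial vector $\pi_r(\lambda)$. Take a smooth function $b\ne0$ with compact support in $(0,\tau_r)$, and put
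$$\breve x^r=\pi_r(d/dt)\,b,\qquad g^r=\ddot{\breve x}^r+D_r\dot{\breve x}^r+\omega^2\mathcal L_r\breve x^r.$$
The *pulse* $g^r$ acts only on $\mathbb K$. Under topology $r$ it produces the deviation $\breve x^r$, which vanishes on $\mathbb M$ and near both ends of the slot. This deviation is nonzero, because $b$ solves no nontrivial homogeneous linear differential equation with constant coefficients.

> **Algorithm 1: Extrapolation Attack**
>
> **Input:** starting slot $\rho\ge p+\Delta$ and the letters $w_k$, $k<\rho-\Delta$.
>
> 1. Set $\hat w_k=w_k$ for $k<\rho-\Delta$, and $\hat w_k=\hat w_{k-p}$ afterwards.
> 2. Compute the slots of the schedule $\hat w$.
> 3. In each such slot $k\ge\rho$, inject any desired multiple of $g^{\hat w_k}$.

**Theorem 4:** Consider (4) under Assumption 2, with $|\mathbb K|>|\mathbb M|$.

i) Suppose the system without attacks is stable on $\mathbb I$, and let $N\ge1$. For all starting slots outside a set of upper density at most $C\varepsilon(N+\Delta)$, Algorithm 1 is stealthy for $N$ slots and can cause arbitrarily large disagreement in each of them.

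ii) Suppose that all $D_r=0$, and that without attacks the disagreement is bounded for all initial conditions and all $\omega\in\mathbb I$. Then Algorithm 1 is stealthy forever from every sufficiently late starting slot.

*Proof:* If no surprise lies in $[\rho-\Delta,\rho+N)$, then $\hat w_k=w_k$ for all $k<\rho+N$. Each pulse then matches its slot and produces the corresponding multiple of $\breve x^{w_k}$. This deviation is nonzero and vanishes on $\mathbb M\ne\emptyset$, so it has nonzero disagreement. Each surprise excludes at most $N+\Delta$ starting slots, and i) follows from (16).

In case ii), the schedule is eventually periodic by Corollary 1. Boundedness makes its primitive repeating word neutral for $\mathbb I'$, so the length of that word divides $p$. Hence there are only finitely many surprises. ∎

## VI. Dependence on the Gain Tolerance

Some uncertainty in the gain is needed for these results. The libraries in [1], [2] have commensurate natural frequencies within each topology, so the slot lengths can be chosen such that
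$$e^{\tau_rA_r}=\mathbf I,\qquad r=1,2.\tag{18}$$
At the single gain $\omega=1$, every schedule on these two letters is then bounded. The last theorem addresses the question: *how much does precise calibration help the defender?*

**Theorem 5:** Let $\mathbb I=[1-\delta,1+\delta]$ with $0<\delta\le1/2$. The following hold with constants depending only on the library.

i) For all $\varepsilon\in[0,1]$, $q^*(\varepsilon)\le e^{C/\delta}\varepsilon$.

ii) If (18) holds and $\delta$ is sufficiently small, there is a random schedule of unpredictability at least $c\delta$ that reaches consensus exponentially, for all $\omega\in\mathbb I$, under uniform damping $\varepsilon=e^{-c'/\sqrt\delta}$, where $c'>0$.

*Proof:* See Appendix C. ∎

*Remark 4:* Under (18), the best constant in $q^*(\varepsilon)\le C\varepsilon$ therefore grows faster than every power of $1/\delta$. Theorem 3 describes light damping at a fixed tolerance. It leaves room for a well-calibrated defender.

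## VII. Conclusion

For a finite library and a schedule that must work on an interval of gains, this paper shows that:

- the gain-averaged growth of the undamped network counts the neutral periodic pieces of the schedule;
- linear feedback of small size $\varepsilon$ supports an entropy rate of exact order $\varepsilon\log(1/\varepsilon)$;
- under static damping, an informed attacker controlling more agents than are monitored stays stealthy for order $1/\varepsilon$ slots from most starting times.

We do not claim that every surprise exposes an attack, and we do not cover switching driven by measurements or nonlinear controllers. Closing the gap between $e^{c/\sqrt\delta}$ and $e^{C/\delta}$ in Theorem 5 remains open.

## Appendix A: Proof of Lemma 1

*Proof of i):* Write $K=K_r$, $Z=Z_r$ and $G=(K^{1/4}+K^{-1/4})/2\ge\mathbf I$. Define
$$m_\pm=(K^{1/4}\xi\pm\mathrm iK^{-1/4}\chi)/\sqrt2=G(z_\pm-Zz_\mp).$$
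Then $[z]=\|m_+\|^2-\|m_-\|^2$, and at $\omega=\mathrm iy$ we have $\dot m_\pm=\pm yK^{1/2}m_\pm$. The hypothesis says that $\|m_+(\tau_r)\|\le\|m_-(\tau_r)\|$. Therefore $\|m_+(0)\|\le e^{-2y\tau_r\sqrt\kappa}\|m_-(0)\|$, that is,
$$\|G(W-Z)f\|\le e^{-2y\tau_r\sqrt\kappa}\,\|G(\mathbf I-ZW)f\|.$$
Hence $\|W-Z\|\le2\|G\|e^{-2y\tau_r\sqrt\kappa}$.

*Proof of ii):* Let $\eta=\operatorname{Im}\omega$ and $\|f\|=1$. Let $z$ be the solution along $w$ that starts at $((T_w^{11})^{-1}f,0)$. It ends at $(f,R_wf)$. Thus $[z]\ge0$ at the start and $[z]\le1$ at the end, and (7) gives $\int\|z\|^2\le1/(2\kappa\eta)$. Define $z'$ along $w'$ in the same way.

On the common last $\ell$ slots, $z-z'$ is a solution that ends at $(0,(R_w-R_{w'})f)$. By (7), throughout these slots,
$$\|z-z'\|^2\ge-[z-z']\ge\|(R_w-R_{w'})f\|^2.$$
Integration gives $\ell\,(\min_r\tau_r)\,\|(R_w-R_{w'})f\|^2\le2/(\kappa\eta)$. ∎

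## Appendix B: Proof of Lemma 3

Let $|\mathbb I|=2\delta$, and let $\Omega$ be the closed upper half-disc with diameter $\mathbb I$. Extend $\mathcal D$ complex-linearly, and introduce a complex parameter $\zeta$:
$$\dot z=\omega A_\sigma z-\zeta\big(0,\ \mathcal D(\xi/\omega,\chi)\big).\tag{19}$$
This is (2) for $\zeta=0$ and (3) for $\zeta=1$. For $\omega\in\Omega$, the last term has $L^2$ gain at most $|\zeta|\varepsilon_1$ on every interval $[0,t]$, where $\varepsilon_1=\varepsilon\max(1,1/\min\mathbb I)$.

The Picard operator $\mathcal V$ of (19) satisfies $\|\mathcal Vz(t)\|^2\le Ct\int_0^t\|z\|^2$, locally uniformly in $\omega\ne0$ and $\zeta$. The Picard series therefore converges locally uniformly, and the solution matrix $T(t;\omega,\zeta)$ is holomorphic in both parameters. Gronwall's inequality gives $\|T(t;\omega,\zeta)\|\le e^{Ct}$ for $\omega\in\Omega$ and $|\zeta|\le2$.

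Put $\varphi(\omega,\zeta)=\log|\det T^{11}(t_N;\omega,\zeta)|$ and $\eta=2\varepsilon_1/\kappa$. If $\varepsilon=0$, the claim follows from (9). If $\eta>\delta/2$, it follows from $\varphi\le CN$ and $|\mathbb I'|=\delta<2\eta$. So assume $0<\eta\le\delta/2$. Then $\nu+\mathrm i\eta\in\Omega$ for all $\nu\in\mathbb I'$.

**Step 1 (removing the controller).** For $\omega=\nu+\mathrm i\eta$ and $|\zeta|\le2$, the computation in (7) and the Cauchy–Schwarz inequality give
$$[z(t_N)]-[z(0)]\ge2(\kappa\eta-|\zeta|\varepsilon_1)\int_0^{t_N}\|z\|^2\ge0.$$
As in (8), $|\det T^{11}|\ge1$. Thus $\varphi(\omega,\cdot)$ is harmonic and nonnegative on $|\zeta|<2$, and Harnack's inequality gives
$$\varphi(\nu+\mathrm i\eta,0)\le3\,\varphi(\nu+\mathrm i\eta,1).\tag{20}$$

**Step 2 (the undamped system).** The function $\varphi(\cdot,0)$ is harmonic and nonnegative on the closed upper half-plane. A Poisson kernel at height $\eta\le\delta/2$ centered in $\mathbb I'$ has mass at least $1/4$ on $\mathbb I'$. By (F3) and Fubini's theorem,
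$$\int_{\mathbb I'}\varphi(\nu,0)\,d\nu\le4\int_{\mathbb I'}\varphi(\nu+\mathrm i\eta,0)\,d\nu.\tag{21}$$

**Step 3 (the closed loop).** The function $\varphi^+=\max(\varphi(\cdot,1),0)$ is continuous on $\Omega$, subharmonic inside it, and at most $CN$. Let $\theta(\omega)$ be the angle that $\mathbb I$ subtends at $\omega$. The harmonic function $\varpi=2(1-\theta/\pi)$ equals zero on the diameter and one on the arc. For $\nu\in\mathbb I'$, it satisfies $\varpi(\nu+\mathrm i\eta)\le8\eta/(\pi\delta)$.

By the maximum principle for bounded subharmonic functions, $\varphi^+$ is at most $CN\varpi$ plus the Poisson integral of $\varphi^+\mathbb 1_{\mathbb I}$. Integrating over $\nu\in\mathbb I'$ gives
$$\int_{\mathbb I'}\varphi(\nu+\mathrm i\eta,1)\,d\nu\le\int_{\mathbb I}\varphi^+(\nu)\,d\nu+C\eta N.\tag{22}$$
Combine (20)–(22) with $\varphi^+\le d\log^+\|T^{\mathcal D}\|$. ∎

## Appendix C: Proof of Theorem 5

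All constants in this appendix depend only on the library.

### A. Proof of i)

We use the cost $\Phi$ for $\mathbb I'$, and put $\mu_0=\mu(\mathbb I')\ge c\delta$. Let $\mathcal H=L^2(\mathbb I',\mu/\mu_0;\mathbb C^{d\times d})$, with the Frobenius inner product. For a word $w$, let $\mathcal C_w\subset\mathcal H$ be the convex hull of the functions $S_{wv}$, over all words $v$. Then $\mathcal C_{wr}\subset\mathcal C_w$, and all elements have squared norm at most $d$.

We first show that
$$\operatorname{dist}(\mathcal C_{wr},\mathcal C_{wr'})\ge\exp\big(-(C+2\Phi(w))/\mu_0\big)\qquad(r\ne r').\tag{23}$$

Let $X\in\mathcal C_{wr}$ and $\operatorname{Im}\omega\ge0$. By (8), the function $z_+\mapsto[T_{wr}(z_+,f)]$ is convex. It is nonpositive at each $S_{wrv}f$, and hence at $Xf$. By (7), also $[T_w(Xf,f)]\le0$. Since $T=T_w$ is invertible, it follows that $T^{21}X+T^{22}$ is invertible and that
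$$W=(T^{11}X+T^{12})(T^{21}X+T^{22})^{-1}$$
is a holomorphic contraction. Lemma 1 i) gives $\|W(\mathrm iy)-Z_r\|\le\gamma$.

Define $W'$ from $X'\in\mathcal C_{wr'}$ in the same way. Then $\|(W-W')(\mathrm iy)\|\ge14\gamma$, so (1) gives $\int_{\mathbb I'}\log\|W-W'\|\,d\mu\ge\log(7\gamma)$. On the other hand,
$$W-W'=(T^{11}-W'T^{21})(X-X')(T^{21}X+T^{22})^{-1}.$$
For real $\omega$, the first factor has norm at most $2\|T\|$. The last has norm at most $\sqrt2\|T\|$, because
$$\|f\|\le\|T^{-1}\|\,\|T(Xf,f)\|\le\sqrt2\,\|T\|\,\|(T^{21}X+T^{22})f\|.$$
By (9), $\int_{\mathbb I'}\log\|X-X'\|\,d\mu\ge-C-2\Phi(w)$. Jensen's inequality gives (23).

Let $X_w$ be the element of least norm in the closure of $\mathcal C_w$. After reading $w$, predict a letter $r$ for which $\mathcal C_{wr}$ is nearest to $X_w$. If the next letter is $r'$, the projection inequality gives
$$\|X_{wr'}\|_{\mathcal H}^2\ge\|X_w\|_{\mathcal H}^2+\|X_{wr'}-X_w\|_{\mathcal H}^2.$$
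If $r'\ne r$, then $\|X_{wr'}-X_w\|_{\mathcal H}$ is at least half the bound in (23). Hence at most $e^{C/\delta}$ errors occur while $\Phi(w)\le2C_0$.

Restart this predictor after each block of Step 4 in the proof of Proposition 1. The end of a block is determined by the past. By (14) and Lemma 3, a stable schedule causes at most $e^{C/\delta}(1+\varepsilon N+o(N))$ errors in $N$ slots. Taking expectations as in Theorem 3 proves i).

### B. Proof of ii)

The argument is a pigeonhole count of the kind used for polynomials with restricted coefficients [15]. Let $M=\max_{r=1,2}\tau_r\|A_r\|$ and $N=\lfloor c_0/(M\delta)\rfloor$, where $c_0\le1/2$ is a small constant.

By (18), $T_r(1+\theta)=e^{\theta\tau_rA_r}$. Hence, for $w\in\{1,2\}^N$ and $|\theta|\le\delta$,
$$T_w(1+\theta)=\mathbf I+\sum_{j\ge1}B_j(w)(\theta/\delta)^j,\qquad\|B_j(w)\|\le2^{-j},$$
with real matrices $B_j(w)$.

Put $k=\lfloor\sqrt N/(4d)\rfloor$, and locate each entry of $B_1,\dots,B_k$ in one of $2^{k+1}$ equal subintervals of $[-1,1]$. There are $2^{4d^2k(k+1)}<2^N$ outcomes, so two distinct words $u,v$ share an outcome. For small $\delta$, they satisfy
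$$\|T_u-T_v\|\le(2dk+2)2^{-k}\le\varepsilon^2\ \text{ on }\mathbb I,\qquad\varepsilon=e^{-c'/\sqrt\delta}.$$

Let $\mathcal J=\begin{bmatrix}0&\mathbf I\\-\mathbf I&0\end{bmatrix}$, so that $A_r=\mathcal J\operatorname{diag}(K_r,\mathbf I)$. The matrix $T_u(1+\theta)$ is symplectic and close to $\mathbf I$. Its logarithm therefore equals $\theta N\mathcal JY$ with $Y$ symmetric, and the logarithmic series gives
$$Y=\frac1N\sum_{j<N}\tau_{u_j}\operatorname{diag}(K_{u_j},\mathbf I)+O(c_0M).$$
For small $c_0$, the eigenvalues of $Y$ lie between two positive constants. In the norm $(z^\top Yz)^{1/2}$, the matrix $T_u$ is an isometry and $T_v$ has norm at most $1+C\varepsilon^2$.

Within either word, the transition matrices of (2) between any two times are uniformly bounded. By Gronwall's inequality, passing from (2) to (17) changes $T_u$ and $T_v$ by $O(\varepsilon^2N)$. Under every concatenation of $u$ and $v$, system (17) thus grows at rate at most $C\varepsilon^2<\varepsilon/2$. Hence the disagreement decays exponentially.

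Finally, choose between $u$ and $v$ by independent fair coins. At the first position where the two words differ, every predictor errs with probability $1/2$. Therefore $q\ge1/(2N)\ge c\delta$. ∎
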